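# Gromov-Wasserstein Distances: The Sharp Exponent of Global Optimization via Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality reduces the quadratic Gromov-Wasserstein (GW) problem between point clouds in $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$ to a minimization over $d_x\times d_y$ matrices. This problem is convex under strong entropic regularization, but not in general. We determine the exponent of its global optimization in fixed dimensions. For uniformly weighted clouds in the unit balls and any regularization $\epsilon\in[0,1]$, the global optimum can be computed to additive error $\delta$ in time $(\epsilon+\delta)^{-d_xd_y/2}$ times a polynomial in the input length. For every $d_x,d_y\ge2$, the exponent $d_xd_y/2$ cannot be lowered unless the Strong Exponential Time Hypothesis fails. In the same dimensions, and unconditionally, the dual can have $\epsilon^{-d_xd_y/2+o(1)}$ separated local minima on clouds of $\epsilon^{-o(1)}$ points.

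## 1. Introduction

GW alignment [Mém11] matches two datasets using only their internal distances. Let $\mu=\frac1n\sum_i\delta_{x_i}$ and $\nu=\frac1n\sum_j\delta_{y_j}$, with $x_i\in\mathbb R^{d_x}$ and $y_j\in\mathbb R^{d_y}$. The quadratic entropic GW (EGW) cost [PCS16] is $\mathsf S_\epsilon=\min_{\pi\in\Pi(\mu,\nu)}\mathsf L_\epsilon(\pi)$, where

$$\mathsf L_\epsilon(\pi)=\iint\big(\|x-x'\|^2-\|y-y'\|^2\big)^2\,d\pi\otimes\pi+\epsilon\,\mathsf D_{\rm KL}(\pi\|\mu\otimes\nu).$$

Thus $\mathsf S_0$ is the squared GW distance.

Zhang, Goldfeld, Mroueh and Sriperumbudur [ZGMS24] expressed $\mathsf S_\epsilon$ as the minimum of a function $\Phi_\epsilon$ of one $d_x\times d_y$ matrix. Each evaluation of $\Phi_\epsilon$ is an entropic optimal transport (EOT) problem. Rioux, Goldfeld and Kato [RGK24] proved that $\Phi_\epsilon$ is convex when $\epsilon>16\sqrt{M_4(\mu)M_4(\nu)}$, where $M_4$ is the fourth moment. They obtained global convergence rates under convexity, and rates to stationarity without it.

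Goldfeld's talk on these works [Gol] asks for convexity regimes and for algorithms with global rates. Approximating GW requires small $\epsilon$, where the convexity criterion fails. We ask what global optimality costs there, and whether any method can beat a search through the dual matrices.

### 1.1. Contribution

Fix the dimensions, put $k=d_xd_y$, and let the clouds lie in the unit balls.

1. **Algorithm.** Time $(\epsilon+\delta)^{-k/2}$, times a polynomial in the input length, suffices for additive error $\delta$ (Theorem 1). Accuracy beyond $\delta=\epsilon$ therefore costs only a polylogarithmic factor in $1/\delta$.
2. **Optimality.** For $d_x,d_y\ge2$, no algorithm achieves a smaller exponent under the Strong Exponential Time Hypothesis (SETH). This holds with or without regularization (Theorem 2).
3. **Landscape.** For $d_x,d_y\ge2$, the dual can have $\epsilon^{-k/2+o(1)}$ separated local minima (Theorem 3).

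The number of dual variables is thus, under SETH, an intrinsic complexity parameter of GW alignment.

### 1.2. Literature Review

The dual form was extended to other costs in [HFV26, RMPG26], and further convergent first-order methods appear in [MRP26]. Global methods in low dimension include the cutting-plane algorithm of [RKK23] and the approximation scheme for multilinear GW costs of [SWWD26].

Gridding the concave directions of a quadratic program at scale $\sqrt\delta$ is classical [Vav92]. It gives the case $\epsilon\le\delta$ of Theorem 1. The new part of that theorem is that scale $\sqrt\epsilon$ suffices at every higher accuracy.

NP-hardness of GW for general finite inputs is studied in [BGP26, Soh26]. Those results do not determine an accuracy exponent in fixed Euclidean dimensions.

Our lower bound borrows three ideas. Encoding assignments as zeros of a quadratic with few concave directions comes from [PV91, Mat96]. The threefold recursion in Section 5.3 is inspired by lower bounds for parametric shortest paths [Car83, MS01]. Convexity was used to make such path constructions planar in [GR19]. We need, in addition, an encoding that wastes almost no precision and a Euclidean realization that uses every entry of the dual matrix.

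### 1.3. Organization and Notation

Section 2 collects background. Sections 3 and 4 state the results, and Section 5 proves them.

Matrix norms and inner products are Frobenius, and $\mathbf E_\iota$ is the matrix unit of entry $\iota$. Implicit constants and polynomials may depend on $d_x,d_y$. Couplings are $n\times n$ matrices, with $n\ge2$. Repeated points are allowed; merging them does not change $\mathsf S_\epsilon$.

## 2. Background and Preliminaries

**Duality.** Center the clouds and write $\mathbf b(\pi)=\int xy^\top d\pi$. By [ZGMS24],

$$\mathsf L_\epsilon(\pi)=\mathsf S^1-4\int\|x\|^2\|y\|^2d\pi-8\|\mathbf b(\pi)\|^2+\epsilon\,\mathsf D_{\rm KL}(\pi\|\mu\otimes\nu),\tag{1}$$

where $\mathsf S^1$ depends only on the marginals. With $c_{\mathbf A}(x,y)=-4\|x\|^2\|y\|^2-32x^\top\mathbf Ay$, define

$$\Phi_\epsilon(\mathbf A)=\mathsf S^1+32\|\mathbf A\|^2+\mathsf{EOT}_{\epsilon,c_{\mathbf A}}(\mu,\nu)=\min_\pi\Big\{\mathsf L_\epsilon(\pi)+8\|2\mathbf A-\mathbf b(\pi)\|^2\Big\}.\tag{2}$$

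Then $\mathsf S_\epsilon=\min\Phi_\epsilon$. If the original clouds lie in the unit balls, every minimizer lies in $[-\frac12,\frac12]^k$. Since the divergence is at most $\log n$,

$$\Phi_0\le\Phi_\epsilon\le\Phi_0+\epsilon\log n.\tag{3}$$

For $\epsilon=0$, the objective in (2) is affine in $\pi$. Both $\Phi_0(\mathbf A)$ and $\mathsf S_0$ are therefore attained at permutations.

**The computational problem.** The input consists of two rational $n$-point clouds in the unit balls, and rationals $\epsilon\in[0,1]$ and $\delta\in(0,1)$. We write $\mathsf{size}$ for its total bit length. The task is to output $\mathsf S_\epsilon$ within additive error $\delta$.

**SETH** [IP01] states that for every $\eta>0$ there is a $q$ such that $q$-SAT on $M$ variables cannot be solved in time $O(2^{(1-\eta)M})$. It rules out solving CNF-SAT in time $2^{(1-\eta)M}$ times a polynomial in the formula length.

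We use three standard facts.

- **(F1)** The ellipsoid method computes the value of a finite EOT problem within $\alpha$, and an $\alpha$-optimal coupling, in time polynomial in the input length and $\log(1/\alpha)$ [GLS88].
- **(F2)** For fixed $k$, an $\alpha$-optimal point of a rational polynomial on a rational cube in $\mathbb R^k$ is computable in time polynomial in the degree, the bit length and $\log(1/\alpha)$ [Ren92].
- **(F3)** A full-rank least-squares solution with positive weights is a convex combination of the solutions of the nonsingular square subsystems. The coefficients do not depend on the right-hand side [BT90].

## 3. Global Optimization at Every Regularization

**Theorem 1 (Upper bound).** *Fix $d_x,d_y\ge1$. A deterministic algorithm computes $\mathsf S_\epsilon$ within $\delta$, and a coupling with $\mathsf L_\epsilon(\pi)\le\mathsf S_\epsilon+\delta$, in time*
$$(\epsilon+\delta)^{-d_xd_y/2}\,\mathrm{poly}(\mathsf{size}).$$

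The Gibbs kernel $e^{-c_{\mathbf A}/\epsilon}$ varies at scale $\epsilon$ in $\mathbf A$, which suggests searching $\epsilon^{-k}$ cells. Global optimality, however, forces regularity at the larger scale $\sqrt\epsilon$.

**Lemma 1 (Regularity at a global minimizer).** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$, let $\pi^\star$ minimize $\mathsf L_\epsilon$, and put $\mathbf A^\star=\mathbf b(\pi^\star)/2$. For $\Lambda\ge1$, let $r=cn^{-4}\sqrt{\epsilon/\Lambda}$. There is a holomorphic function $\Psi$, bounded by $1$ on the complex ball $\|\boldsymbol\Delta\|<r$, such that for real $\boldsymbol\Delta$ in this ball,*
$$\Phi_\epsilon(\mathbf A^\star+\boldsymbol\Delta)=\mathsf S_\epsilon+\Psi(\boldsymbol\Delta)+O(n^2e^{-\Lambda/2}).$$

The algorithm interpolates $\Phi_\epsilon$ on cubes of side comparable to $r$ and minimizes each interpolant. The interpolant needs to be accurate only on a cube containing $\mathbf A^\star$.

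## 4. Optimality of the Exponent

**Theorem 2 (Lower bound).** *Assume SETH, and fix $d_x,d_y\ge2$ and $\gamma>0$. No deterministic algorithm computes $\mathsf S_\epsilon$ within $\delta$ in time*
$$(\epsilon+\delta)^{-d_xd_y/2+\gamma}\,\mathrm{poly}(\mathsf{size}).$$
*This remains true if the inputs are restricted to $\epsilon=0$, or to $\epsilon=\delta$.*

**Theorem 3 (Landscape).** *Fix $d_x,d_y\ge2$ and $\gamma>0$. There are arbitrarily small $\epsilon>0$, and clouds of at most $\epsilon^{-\gamma}$ points in the unit balls, with the following property. There are at least $\epsilon^{-d_xd_y/2+\gamma}$ disjoint open balls such that $\Phi_\epsilon$ is smaller at each center than anywhere on the corresponding boundary. Each ball therefore contains a local minimizer.*

**Comments.**

- The sharp exponent is $2$ for planar clouds and $9/2$ for three-dimensional ones.
- Theorem 2 applies to algorithms that never use the dual. It allows a polynomial factor of any degree.
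- The same proof excludes bounded-error randomized algorithms under randomized SETH.

Both theorems pass through an intermediate problem. A *walk problem* of even length $L$ is a set of arcs $(t,i)\to(t+1,i\pm1)$, with $0\le t<L$ and $t+i$ even. It must contain a walk from $(0,0)$ to $(L,0)$, and arcs on no such walk are discarded. Each arc $e$ has rational labels $\theta_e\in\mathbb R$ and $\mathbf B_e\in\mathbb R^{d_x\times d_y}$, of norm at most $L$. For a walk $\omega$ from $(0,0)$ to $(L,0)$, set

$$\mathbf B(\omega)=\sum_{e\in\omega}\mathbf B_e,\qquad F(\omega)=\sum_{e\in\omega}\theta_e-\|\mathbf B(\omega)\|^2.$$

**Proposition 1 (From formulas to walks).** *Fix an integer $D\ge1$, and let $k\ge2$. From a CNF formula with $M$ variables and $M'$ clauses, one can construct in time $\mathrm{poly}(L,M)$ a walk problem and a rational $g\in(0,1)$ with*
$$L\le 2^{M/(kD)}\mathrm{poly}(M'),\qquad 1/g\le2^{2M/k}\mathrm{poly}(M').$$
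*The polynomials may depend on $D$. If the formula is satisfiable, then $\min F=0$. Otherwise $\min F\ge g$.*

*If there are no clauses, the set $\mathcal B=\{\mathbf B(\omega):F(\omega)<g\}$ has at least $2^M$ elements, at mutual distances at least $2\sqrt g$. Each is attained by a walk with $F=0$.*

**Proposition 2 (From walks to point clouds).** *Let $d_x,d_y\ge2$. For each walk problem, there are centered clouds of $n=O(L^{20})$ points of norm at most $1/2$, a rational $\lambda\gtrsim L^{-104}$, a number $c_0$, a matrix $\mathbf b_0$, and permutation couplings $\pi_\omega$ such that*
$$\mathsf L_0(\pi_\omega)=c_0+\lambda F(\omega),\qquad \mathbf b(\pi_\omega)=\mathbf b_0+\sqrt{\lambda/8}\,\mathbf B(\omega).$$
*Up to relabeling repeated points, every other permutation has cost at least $c_0+\lambda(\min F+1)$. The number $\lambda$, and approximations of the points and of $c_0$ within $\alpha$, are computable in time polynomial in the input length and $\log(1/\alpha)$.*

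## 5. Proofs

### 5.1. Proof of Lemma 1

**A transport inequality.** By (2), $\pi^\star$ solves the EOT problem at $\mathbf A^\star$. It is therefore positive, and $\epsilon\log\pi^\star_{ij}+c_{\mathbf A^\star}(x_i,y_j)$ is a function of $i$ plus a function of $j$. Write $\mathbf b^\star=\mathbf b(\pi^\star)$. For every coupling $\pi$, it follows that

$$\mathsf L_\epsilon(\pi)+8\|\mathbf b(\pi)-\mathbf b^\star\|^2=\mathsf S_\epsilon+\epsilon\,\mathsf D_{\rm KL}(\pi\|\pi^\star).\tag{4}$$

Put $s_{ij}=\log(1/\pi^\star_{ij})\ge\log n$. Since $\mathsf L_\epsilon(\pi)\ge\mathsf S_\epsilon$,

$$8\|\mathbf b(\pi)-\mathbf b^\star\|^2\le\epsilon\,\mathsf D_{\rm KL}(\pi\|\pi^\star)\le\epsilon\int s\,d\pi.\tag{5}$$

**Cycle sums.** Write $\pi^\star$ as a mixture of at most $n^2$ permutation couplings. For each edge $e$ of $K_{n,n}$, one of them contributes at least $\pi^\star_e/n^2$ to $e$. All edges of that permutation have $s\le s_e+2\log n\le3s_e$.

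Take a cycle whose edges have $s\le S$, and average these permutations over its at most $2n$ edges. The average is supported on $\{s\le3S\}$ and gives each cycle edge mass at least $1/(2n^2)$. Push this mass around the cycle in either direction and apply (5) to both resulting couplings. The alternating sum of $x_iy_j^\top$ around the cycle then has norm at most $2n^2\sqrt{\epsilon S}$.

Choose a minimum spanning tree for the weights $s$. Choose matrices $\mathbf U_i,\mathbf V_j$ so that $\boldsymbol\ell_{ij}=x_iy_j^\top-\mathbf U_i-\mathbf V_j$ vanishes on the tree. A non-tree edge has the largest weight on its fundamental cycle, so

$$\|\boldsymbol\ell_{ij}\|\le2n^2\sqrt{\epsilon s_{ij}}.$$

Let $f_{ij}=32\langle\boldsymbol\Delta,\boldsymbol\ell_{ij}\rangle/\epsilon$, extended linearly to complex $\boldsymbol\Delta$. On the ball of radius $r$, we have $|f_{ij}|\le64cn^{-2}\sqrt{s_{ij}/\Lambda}$. For real $\boldsymbol\Delta$, equations (2) and (4) give

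$$\Phi_\epsilon(\mathbf A^\star+\boldsymbol\Delta)=\mathsf S_\epsilon+32\|\boldsymbol\Delta\|^2+\epsilon\min_\pi\Big\{\mathsf D_{\rm KL}(\pi\|\pi^\star)-\int f\,d(\pi-\pi^\star)\Big\}.\tag{6}$$

Split $f=\bar f+f'$, where $\bar f=f\,\mathbf 1_{\{s\le\Lambda\}}$.

**Holomorphic scaling.** Let $\mathsf P$ be the orthogonal projection in $L^2(\pi^\star)$ onto the arrays $(u_i+v_j)$. By (F3), it is an average of operators that interpolate on spanning trees. Each interpolated value is a signed sum of at most $2n-1$ entries. Hence $\|\mathsf P\|_{\infty\to\infty}\le2n-1$.

For small $c$, the map

$$\varphi\longmapsto(I-\mathsf P)\bar f-\mathsf P(e^\varphi-1-\varphi)$$

is a contraction of the complex ball $\|\varphi\|_\infty\le1/(10n)$. Its fixed point $\varphi$ is holomorphic in $\boldsymbol\Delta$, being a uniform limit of holomorphic iterates. It satisfies $\mathsf P(e^\varphi-1)=0$, and $\varphi-\bar f$ lies in the range of $\mathsf P$.

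For real $\boldsymbol\Delta$, the measure $\tilde\pi=e^\varphi\pi^\star$ is thus a coupling, and the minimum in (6) equals

$$\int\varphi\,d\pi^\star+\min_\pi\Big\{\mathsf D_{\rm KL}(\pi\|\tilde\pi)-\int f'\,d(\pi-\pi^\star)\Big\}.$$

Taking $\pi=\tilde\pi$ bounds the last minimum above by $\int f'\,d(\pi^\star-\tilde\pi)$. The Gibbs variational inequality bounds it below by $\int f'd\pi^\star-\log\int e^{f'}d\tilde\pi$. Both bounds are $O(n^2e^{-\Lambda/2})$, because $|f'|\le\frac s2\mathbf 1_{\{s>\Lambda\}}$ and $\tilde\pi\le2e^{-s}$.

Take $\Psi(\boldsymbol\Delta)=32\sum_\iota\Delta_\iota^2+\epsilon\int\varphi\,d\pi^\star$. ∎

### 5.2. Proof of Theorem 1

By (2), an $\alpha$-optimal EOT coupling at $\mathbf A$ has $\mathsf L_\epsilon(\pi)\le\Phi_\epsilon(\mathbf A)+\alpha$. It suffices to list matrices, one of which satisfies $\Phi_\epsilon\le\mathsf S_\epsilon+\delta/2$. We then apply (F1) at each matrix and keep the best coupling.

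If $\epsilon\le\delta$, use a grid of mesh a small multiple of $\sqrt\delta$. This works because (2) gives $\Phi_\epsilon(\mathbf A)\le\mathsf S_\epsilon+32\|\mathbf A-\mathbf A^\star\|^2$.

If $\epsilon>\delta$, take $p=\lceil\log_2(1/\delta)\rceil+C$, for a large integer constant $C$, and $\Lambda=4\log n+2(k+1)p$. Cover $[-\frac12,\frac12]^k$ by $O(r^{-k})$ rational cubes of diameter at most $2^{-k-1}r$. On each cube:

1. Evaluate $\Phi_\epsilon$ within $2^{-(k+1)p}$ on the equispaced grid with $p+1$ nodes per coordinate.
2. Form the tensor interpolating polynomial.
3. List a $\delta/4$-optimal point of that polynomial, using (F2).

Consider a cube containing $\mathbf A^\star$. By Lemma 1 and Cauchy's estimates, $\Phi_\epsilon$ is within $O(2^{-(k+1)p})$ of a polynomial of degree $p$ there. The $j$th one-dimensional Lagrange basis polynomial is bounded by $\binom pj$, so tensor interpolation has norm at most $2^{kp}$. The interpolant is therefore within $O(2^{-p})\le\delta/8$ of $\Phi_\epsilon$ on this cube, and the listed point is $\delta/2$-optimal.

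There are $\epsilon^{-k/2}\mathrm{poly}(\mathsf{size})$ cubes, and each takes polynomial time. ∎

### 5.3. Proof of Proposition 1

**Programs.** A *program* is a sequence of $N$ moves on an integer state, starting at $i_0=0$. Move $a$ has a fixed sign $\varsigma_a$. It chooses $d_a\in\{0,\dots,K_a-1\}$, where $2\le K_a\le K$, and sets $i_a=i_{a-1}+\varsigma_ad_a$. It contributes the matrix $d_a\mathbf B_a$ and costs $c_ad_a^2+\psi_a(i_a)$, where $c_a\ge0$ and $\psi_a$ is arbitrary. The objective is the total cost minus the squared norm of the total matrix.

A program is simulated by a walk problem of length $O(NK)$, with height $2i$ representing state $i$. Move $a$ consists of $K_a-1$ double steps. The first half of each has direction $\varsigma_a$, and the second half either repeats or undoes it. Repeating in the $j$th double step carries the labels $(c_a(2j-1),\mathbf B_a)$. The cheapest way to repeat $d_a$ times costs $c_ad_a^2$. We charge $\psi_a$ on the last arcs of the move. A final section with zero labels returns the walk to height zero.

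**Reads.** Put $Q=kD$ and $K=Q\,2^{\lceil M/Q\rceil}$. Split the variables into $Q$ blocks of size at most $\lceil M/Q\rceil$. Index the blocks both by $j\in\{0,\dots,Q-1\}$ and by pairs $(\iota,l)$, where $\iota$ is a matrix entry and $1\le l\le D$.

A *read* of $(\iota,l)$ is a move with $K_a=K$, and $l$ is its *level*. We call it a *push* or a *pop* according as its sign is $+$ or $-$. For a fixed entry, define sequences of reads by

$$W_0=\varnothing,\qquad W_l=W_{l-1}\ \ \mathrm{push}_l\ \ W_{l-1}\ \ \mathrm{pop}_l\ \ W_{l-1}.$$

A *pass* consists of one copy of $W_D$ for each entry. The program starts with one pass. For each clause, it then makes an upward move with $K_a=Q$, another pass, and a downward move with $K_a=Q$. These two extra moves have $c_a=0$ and $\mathbf B_a=0$. Thus $N=O_D(M'+1)$.

Let $n_l\in[2,N]$ be the total number of reads of $(\iota,l)$, and set

$$\beta=32N^3K,\qquad g=\beta^{-2D}/(4N).$$

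A read $a$ of $(\iota,l)$ has $\mathbf B_a=\beta^{-l}\mathbf E_\iota/n_l$ and costs

$$\beta^{-2l}d_a^2/n_l+\chi_a\,i_{a-1}d_a.\tag{7}$$

We set $\chi_a=0$ for pops. Within each copy of $W_D$, we choose the coefficients of the level-$m$ pushes $b$ so that

$$\sum_b\chi_b=0,\qquad \sum_{b>a}\chi_b=\frac{2\varsigma_a\beta^{-l-m}}{n_l}\quad\text{for each read $a$ of level $l>m$ in that copy}.\tag{8}$$

The reads of level above $m$ cut $W_D$ into copies of $W_m$, each containing one level-$m$ push. So (8) has a solution, and $|\chi_b|\le2\beta^{-2m-1}$.

For a push, $2i_{a-1}d_a=i_a^2-i_{a-1}^2-d_a^2$. Hence (7) has the form allowed in a program, with $c_a=\beta^{-2l}/n_l-\chi_a/2>0$.

**Consistency.** Call an execution *consistent* if all reads of the same block choose the same digit. We claim that the objective defined so far is zero on consistent executions and at least $g$ on all others.

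The objective is a sum over entries, so fix one entry. Let $\bar d_l$ and $V_l$ be the mean and variance of its level-$l$ digits, and let $\Theta_l$ be their total cost. Put $P_m=\sum_{l\ge m}\beta^{-l}\bar d_l$. The entry contributes $\sum_l\Theta_l-P_1^2$.

Suppose the levels below $m$ are consistent. Let $\Delta$ be the difference between the largest and smallest level-$m$ digits. Before a level-$m$ push $b$, the lower-level reads in its copy of $W_D$ cancel, and the level-$m$ reads form push-pop pairs. Therefore

$$i_{b-1}=i_{\rm start}+\sum_{\substack{a<b\text{ in the copy}\\ \text{level}(a)>m}}\varsigma_ad_a+r_b,\qquad |r_b|\le N\Delta,$$

where $i_{\rm start}$ is the state on entering the copy. Summing over all copies and using (8),

$$\sum_b\chi_bi_{b-1}=2\beta^{-m}P_{m+1}+\sum_b\chi_br_b.$$

Write $d_b=\bar d_m+(d_b-\bar d_m)$ in (7), and use $|i_{b-1}|\le NK$. This gives

$$\big|\Theta_m-(P_m^2-P_{m+1}^2)-\beta^{-2m}V_m\big|\le4N^2K\Delta\,\beta^{-2m-1}.\tag{9}$$

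If all levels are consistent, (9) telescopes and the contribution is zero.

Otherwise, let $m$ be the first inconsistent level. Then $\Delta\ge1$ and $V_m\ge\Delta^2/(2N)$. Moreover,

$$P_{m+1}\le2K\beta^{-m-1},\qquad\sum_{l>m}\Theta_l\ge-2N^2K^2\beta^{-2m-3}.$$

Telescoping through level $m$ yields

$$\sum_l\Theta_l-P_1^2\ \ge\ \beta^{-2m}\Big(\frac{\Delta^2}{2N}-\frac{\Delta}{8N}-\frac1{8N}\Big)\ \ge\ g.$$

This proves the claim.

**Clause checks.** Add a penalty of $1$ to the appropriate $\psi_a$ in each of the following cases.

- In the initial pass, the state after the first push of a block is not divisible by $Q$.
- In a clause's pass, the state after the first push of block $j$ is $Qz+j$, and $z$ does not encode an assignment to that block which makes a literal of the clause true.
- The state after a clause's downward move is nonzero.

In a consistent execution, each $W_l$ restores the state. Since $W_l$ is a prefix of $W_D$, the state after the first push of a block equals the state at the start of the pass plus that block's digit.

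An execution with objective below $g$ is consistent and incurs no penalty. The initial pass forces the digit of block $j$ to have the form $Qz_j$. Each clause's upward move starts at zero and selects some $j$. The check at block $j$ then shows that $z_j$ satisfies the clause. Conversely, a satisfying assignment gives an execution with objective zero.

The bounds on $L$ and $g$ follow from $K\le2Q\,2^{M/(kD)}$. All arc labels are bounded by an absolute constant, so lengthening the final section if necessary makes them at most $L$.

Without clauses, every choice of the $z_j$ has objective zero, and the total matrix has entries $\sum_l\beta^{-l}Qz_{(\iota,l)}$. Distinct choices are at distance at least $\beta^{-D}\ge2\sqrt g$. ∎

### 5.4. Proof of Proposition 2

The construction makes the leading part of the GW objective a planar matching cost in the coordinates $\hat x=(x_1,\|x\|^2)$ and $\hat y=(y_1,\|y\|^2)$. Here subscripts denote coordinates. The directions of the remaining coordinates are invisible to this cost, and we use them to carry the matrix labels.

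**Step 1: A lattice graph.** Fix a large even constant $T$. Represent each vertex $(t,i)$ by a horizontal path of length three in $\mathbb Z^2$, from the *in-node* $(Tt,Ti)$ to the *out-node* $(Tt+3,Ti)$. Call this path a *link*. For the source keep only the out-node, and for the sink keep only the in-node.

Represent an arc $(t,i)\to(t+1,i\pm1)$ by a *wire*. It runs vertically from the out-node to height $T(i\pm\frac12)$, horizontally to abscissa $T(t+1)$, and vertically to the next in-node.

The union is an induced subgraph of $\mathbb Z^2$. Links and wires have odd length, and their interior nodes have degree two. In a perfect matching, each is either *on*, using its odd-numbered edges, or *off*, using its even-numbered edges.

Because the arcs are acyclic, perfect matchings correspond exactly to walks. A wire is on when its arc is used, and a link is off when its vertex is visited. The graph has $n_0=O(L^2)$ nodes of each parity.

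**Step 2: Colors and points.** In $\mathbb R^{d_x-1}$, let $u_0=e_1$, $u_1=-e_1$, and $u_a=e_a$ for $2\le a<d_x$. Both $(u_a)_{a\ge1}$ and $(u_a-u_0)_{a\ge1}$ are bases. Define $v_b\in\mathbb R^{d_y-1}$ in the same way.

Even nodes have default color $u_0$, and odd nodes have default color $v_0$. On the horizontal part of every wire, for each $a,b\ge1$, recolor three consecutive nodes $v_b,u_a,v_b$. Keep at least three default nodes between these triples, and between the triples and the corners. Use one pattern for all upward wires and one for all downward wires.

Let $h=c/L^4$, for a small rational constant $c>0$. Interior wire nodes will be displaced slightly from their lattice positions. An even node at $\xi\in\mathbb R^2$ with color $u$, and an odd node at $\zeta$ with color $v$, give the points

$$x=(h\xi_1,\rho(\xi)u),\qquad y=(h\zeta_1,\rho(\zeta)v),\qquad \rho(\xi)=\sqrt{1+h\xi_2-h^2\xi_1^2}.$$

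Thus $\hat x=(0,1)+h\xi$ and $\hat y=(0,1)+h\zeta$.

Take an even integer $R\asymp L^{10}$ with $R\ge Cn_0/h^2$, for a large constant $C$. Add three groups to each cloud:

- one *far point* $Re_1$;
- $R/2$ identical *balancing points*, chosen to center the cloud, which lie at $-2e_1+O(n_0/R)$;
- enough points at the origin to make $n=4R^2$.

For a permutation $\sigma$, let $\mathbf Z(\sigma)=\sum xy^\top-R^2\mathbf E_{11}$, where the sum is over matched pairs. Expanding (1) gives

$$\mathsf L_0(\sigma)=\text{const}+\frac2nH(\sigma),\qquad H(\sigma)=\sum\|\hat x-\hat y\|^2-\frac{\|\mathbf Z(\sigma)\|^2}{R^2}.\tag{10}$$

Let $\sigma_\omega$ follow the perfect matching of $\omega$ and match each added group to its counterpart.

**Step 3: Wire labels can be adjusted in every direction.** Put $\tilde x=\rho(\xi)u-u_0$ and $\tilde y=\rho(\zeta)v-v_0$. Up to terms depending on only one of the two points, $xy^\top$ equals

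$$\mathbf m(x,y)=\begin{pmatrix}-\frac{h^2}2(\xi_1-\zeta_1)^2&h\xi_1\tilde y^\top\\ h\zeta_1\tilde x&\tilde x\tilde y^\top\end{pmatrix}.$$

Let $\Sigma_e$ denote the sum over the odd-numbered edges of wire $e$ minus the sum over its even-numbered edges. Define

$$q_e=\Sigma_e\|\xi-\zeta\|^2,\qquad\mathbf M_e=\Sigma_e\mathbf m+\mathbf M'_e.$$

Here $\mathbf M'_e$ is the change in $\sum\mathbf m$ caused by turning off the link at the head of $e$, with its $(1,1)$ entry replaced by zero. It is zero when the head is the sink, and always $O(h^2L^2)$.

Every walk turns off $L-1$ links. All links contribute equally to the squared lengths and to the $(1,1)$ entry. Hence, up to terms independent of $\omega$,

$$\sum\|\hat x-\hat y\|^2=h^2\sum_{e\in\omega}q_e,\qquad \mathbf Z(\sigma_\omega)=\sum_{e\in\omega}\mathbf M_e.\tag{11}$$

Write $\dot u=u-u_0$ and $\dot v=v-v_0$. The two edges at a recolored node have opposite signs in $\Sigma_e$. This gives

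$$\Sigma_e\dot u=0,\qquad\Sigma_e\dot v=0,\qquad\Sigma_e\dot u\dot v^\top=0.\tag{12}$$

Let $\mathcal R$ divide the $(1,1)$ entry of a matrix by $h^2$ and all other entries by $h$. Use (12) and the expansion $\rho(\xi)=1+h\xi_2/2+O(h^2L^2)$. As a function of bounded displacements, $(q_e,\mathcal R\mathbf M_e)$ is then within $O(hL^2)$, in $C^1$ norm, of

$$G=\Sigma_e\left(\|\xi-\zeta\|^2,\ \begin{pmatrix}-\frac12(\xi_1-\zeta_1)^2&\xi_1\dot v^\top\\ \zeta_1\dot u&\frac12(\xi_2u\dot v^\top+\zeta_2\dot uv^\top)\end{pmatrix}\right).$$

By (12), $G$ is unchanged when the wire is translated. It is therefore one of two fixed polynomial maps $G^\pm$, according to the direction of the arc.

The derivative of $G^\pm$ at zero is onto $\mathbb R\times\mathbb R^{d_x\times d_y}$. To see this, consider the following displacements, each modulo the directions already obtained.

1. Moving a corner vertically changes only the scalar component, with derivative $\pm2$.
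2. Moving a corner horizontally changes the $(1,1)$ entry, with derivative $\pm1$.
3. Moving the first node of the triple $(a,b)$ horizontally gives $\pm(u_a-u_0)$ in the lower-left block.
4. Moving that node vertically gives $\pm\frac12(u_a-u_0)v_b^\top$ in the lower-right block.
5. Moving the node just before the triple horizontally gives $\pm(v_b-v_0)^\top$ in the upper-right block.

These directions span, by the choice of colors.

**Step 4: Solving for the labels.** Fix a walk $\omega_0$ and put $\mathbf Z_0=\mathbf Z(\sigma_{\omega_0})-h^3\mathbf B(\omega_0)$. As a function of all displacements, $\mathbf Z_0$ has norm $O(R)$. Its Lipschitz constant with respect to the supremum norm is $O(n_0)$.

We solve the following equations simultaneously for all arcs:

$$(q_e,\mathcal R\mathbf M_e)=G^\pm(0)+\Big(\frac{h^4\theta_e+2h\langle\mathbf Z_0,\mathbf B_e\rangle}{R^2},\ \mathcal R(h^3\mathbf B_e)\Big).\tag{13}$$

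The last term is $O(hL)$ in $C^1$ norm. Write the displacement of wire $e$ as $J^\pm z_e$, where $J^\pm$ is a fixed rational right inverse of the derivative of $G^\pm$ at zero. Then (13) takes the form $z=\mathcal T(z)$, with

$$\|\mathcal T(0)\|_\infty=O(hL^2),\qquad\|\mathcal T'(z)\|_{\infty\to\infty}=O(\|z\|_\infty+hL^2).$$

For small $c$, this is a contraction on a ball of radius $O(hL^2)$. It has a fixed point, which iteration computes within $\alpha$ in $O(\log(1/\alpha))$ rounds.

Every walk has $L/2$ arcs of each direction, so the terms $G^\pm(0)$ contribute constants. Equations (11) and (13) now give

$$\mathbf Z(\sigma_\omega)=\mathbf Z_0+h^3\mathbf B(\omega),\qquad H(\sigma_\omega)=\text{const}+h^6R^{-2}F(\omega).\tag{14}$$

**Step 5: Excluding other permutations.** Displacements are $O(c/L^2)$, and nonadjacent lattice nodes of opposite parity have squared distance at least $5$. For small $c$, perfect matchings therefore have $\sum\|\xi-\zeta\|^2\le n_0+1$. All other bijections between the even and odd nodes have sum at least $n_0+3$.

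The first term of $H(\sigma_{\omega_0})$ is at most $h^2(n_0+1)+O(n_0^2/R)\le1/8$. If $\sigma$ does not match the far points to each other, then $\|\mathbf Z(\sigma)\|=O(R^2)$, and so $H(\sigma)\ge R^4/2-O(R^2)$.

Suppose the far points are matched, and let $t$ count the pairs joining different groups, with the lattice points forming one group. Then

$$\|\mathbf Z(\sigma)\|=O(R),\qquad\|\mathbf Z(\sigma)-\mathbf Z(\sigma_{\omega_0})\|=O(t+n_0).$$

The second term of (10) thus differs from its value at $\sigma_{\omega_0}$ by $O((t+n_0)/R)$.

In the coordinates $\hat x,\hat y$, the three remaining groups lie near $(0,1)$, $(-2,4)$ and $(0,0)$. If $t\ge1$, the first term of (10) is at least $t/2$. If $t=0$ and $\sigma$ does not come from a walk, that term exceeds its value at $\sigma_{\omega_0}$ by at least $2h^2$. For large $C$, every permutation not coming from a walk therefore has

$$H(\sigma)\ge H(\sigma_{\omega_0})+h^2.$$

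Finally, divide all points by $2R$, let $\pi_\omega$ be the coupling of $\sigma_\omega$, and set

$$\lambda=\frac{2h^6}{nR^2(2R)^4}\asymp L^{-104}.$$

Equations (10) and (14) give both identities of the proposition. The gap for other permutations follows from $h^2\ge h^6R^{-2}$. We compute $c_0$ as $\mathsf L_0(\pi_{\omega_0})-\lambda F(\omega_0)$. ∎

### 5.5. Proofs of Theorems 2 and 3

We may assume $\gamma<k/2$. The constants in the exponents $O(M/D)$ below do not depend on $D$.

**Theorem 2.** Apply Propositions 1 and 2 to a CNF formula. If it is satisfiable, then $\mathsf S_0=c_0$. Otherwise $\mathsf S_0\ge c_0+\lambda g$. Moreover,

$$n\le2^{O(M/D)}\mathrm{poly}(M'),\qquad(\lambda g)^{-1}\le2^{2M/k+O(M/D)}\mathrm{poly}(M').$$

Within the unit balls, moving every point by at most $\alpha$ changes $\mathsf S_0$ by $O(\alpha)$. We can therefore round the points and $c_0$ to $O(\log(1/(\lambda g)))$ bits, with total error at most $\lambda g/10$.

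Let $\delta$ be the largest power of two below $\lambda g/(10\log n)$, and take $\epsilon=0$ or $\epsilon=\delta$. By (3), approximating $\mathsf S_\epsilon$ within $\delta$ decides satisfiability. An algorithm with the excluded running time would solve CNF-SAT in time

$$2^{(1-2\gamma/k)M+O(M/D)}\,\mathrm{poly}(M,M').$$

For a sufficiently large constant $D$, this contradicts SETH. ∎

**Theorem 3.** Use the formula with $M$ variables and no clauses, and do not round. Substitute $2\mathbf A=\mathbf b_0+\sqrt{\lambda/8}\,\mathbf T$ in (2). The permutation of a walk contributes

$$c_0+\lambda\big(F(\omega)+\|\mathbf T-\mathbf B(\omega)\|^2\big),$$

and every other permutation contributes at least $c_0+\lambda$.

The open balls of radius $\sqrt g$ around the points of $\mathcal B$ are disjoint. We have $\Phi_0=c_0$ at their centers and $\Phi_0\ge c_0+\lambda g$ on their boundaries. By (3), each center remains strictly below its boundary for $\Phi_\epsilon$ whenever $\epsilon\log n<\lambda g$.

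For large $M$, this holds with $\epsilon=2^{-2M/k-C'M/D}$, where $C'$ is independent of $D$. For large $D$, we then have $n\le\epsilon^{-\gamma}$ and $2^M\ge\epsilon^{-k/2+\gamma}$. ∎

## 6. Summary

For fixed $d_x,d_y\ge2$, and under SETH, global optimization of quadratic GW and EGW has worst-case exponent exactly $d_xd_y/2$ in $1/(\epsilon+\delta)$. A search in the dual matrix space attains it.

The lower bound does not cover a cloud on a line. The polynomial factor in Theorem 1 has not been optimized, and its degree grows with $d_xd_y$. The hard clouds are highly structured, so better bounds may hold for random data.
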